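# THE IMPLICIT LAGRANGIAN BEYOND THE P-PROPERTY: A SHARP THRESHOLD FOR GAUSSIAN SYMMETRIC CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global error bounds for the implicit Lagrangian, and conditions under which its stationary points solve a symmetric cone complementarity problem, are usually derived from monotonicity or from a P-property. In this paper we consider the mapping $F(x)=(I-\sigma G)x+q$ on a Euclidean Jordan algebra of dimension $n$, where $G$ has independent $N(0,1/n)$ entries and $q$ is a fixed vector outside the symmetric cone $K$. For $\sigma>1$ the P-property fails with probability tending to one. We prove that, nevertheless, the following holds for every $0<\sigma<\sqrt2$, except with probability exponentially small in $n$. The problem has a unique solution, and the implicit Lagrangian provides a global error bound. On a level set of height proportional to $\operatorname{dist}(q,K)^2$, the implicit Lagrangian satisfies a gradient inequality, so the solution is its only stationary point there. All constants are independent of $n$, $K$ and $q$. Consequently, a first-order method attains relative accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations. The threshold is sharp: for $\sigma\ge\sqrt2$ and nonzero $q\in-K$, no dimension-free error bound holds.

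**Keywords:** Symmetric cone complementarity problem, implicit Lagrangian, global error bound, stationary point, P-property, Gaussian comparison inequality.

**AMS Subject Classification:** 90C33, 60B20, 17C55, 65K05

## 1 Introduction

Consider a Euclidean Jordan algebra $\mathcal J$ of dimension $n$, with cone of squares $K$. Given $F:\mathcal J\to\mathcal J$, the symmetric cone complementarity problem (SCCP) asks for a point $x$ with
$$x\in K,\qquad F(x)\in K,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$
It includes complementarity problems over the nonnegative orthant, second-order cones, semidefinite cones and their products.

Mangasarian and Solodov (1993) turned the orthant case into an unconstrained minimization problem by means of the *implicit Lagrangian*. For a parameter $\alpha>1$, its form on a symmetric cone is $\Psi_\alpha(x):=\varphi_\alpha(x,F(x))$, where
$$\varphi_\alpha(x,y):=\langle x,y\rangle+\frac1{2\alpha}\Big\{\|(x-\alpha y)_+\|^2-\|x\|^2+\|(y-\alpha x)_+\|^2-\|y\|^2\Big\} \tag{1.2}$$
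and $(\cdot)_+$ is the projection onto $K$. The function $\Psi_\alpha$ is nonnegative and vanishes exactly at the solutions of (1.1). It is useful when small values occur only near a solution and the stationary points reached by a descent method are solutions.

Yamashita and Fukushima (1995) and Facchinei and Kanzow (1997) studied the stationary points in the orthant case. Tseng, Yamashita and Fukushima (1996) and Tseng (1998) treated general and semidefinite cones. For symmetric cones, Kong, Tunçel and Xiu (2009) proved that a stationary point is a solution exactly when it is *regular* in their sense. They obtained uniqueness, regularity and, for Lipschitz mappings, a global error bound from the uniform Cartesian P-property. They suggested that regularity describes a class of tractable nonmonotone problems, and asked how it is related to the P-properties of Gowda, Sznajder and Tao (2004).

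This raises the question of how far the implicit Lagrangian remains effective once the P-properties are lost. We study it in the basic random model
$$F(x)=Mx+q,\qquad M=I-\sigma G, \tag{1.3}$$
where $\sigma>0$ and the matrix of $G$ in an orthonormal basis has independent $N(0,1/n)$ entries. The vector $q$ is deterministic. We assume $q\notin K$, since otherwise $x=0$ is a solution. For large $n$, monotonicity of $M$ is lost at $\sigma=1/\sqrt2$. For $\sigma>1$, with probability tending to one, $M$ has neither the P-property nor the Cartesian $P_0$-property.

Our main result, Theorem 5.1, shows that the implicit Lagrangian works up to $\sigma=\sqrt2$. For $0<\sigma<\sqrt2$, with probability at least $1-Ce^{-cn}$, the problem has a unique solution $x^*$, and
$$c\|x-x^*\|^2\le\Psi_\alpha(x)\le C\|x-x^*\|^2\qquad\text{for all }x\in\mathcal J, \tag{1.4}$$
$$\|\nabla\Psi_\alpha(x)\|^2\ge c\,\Psi_\alpha(x)\qquad\text{whenever }\Psi_\alpha(x)\le c\operatorname{dist}(q,K)^2. \tag{1.5}$$
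The positive constants $c,C$ depend only on $\sigma$ and $\alpha$. A bounded number of projection steps reaches a level set on which the gradient inequality holds, and gradient descent then converges linearly at a dimension-free rate. We make no claim about stationary points above that level. For $\sigma\ge\sqrt2$ and nonzero $q\in-K$, the bound (1.4) fails for every fixed $c>0$.

For the orthant and $q=-(1,\dots,1)$, the solutions of (1.1), (1.3) are the uninvadable equilibria of a random Lotka–Volterra system. There the value $\sqrt2$ is known from the physics literature; see Bunin (2017), and the Kac–Rice computations of Ros et al. (2023) and Louis-Sarrola and Ros (2026). The uniqueness theorem in the survey of Akjouj et al. (2022, Theorem 3.3) covers the monotone range $\sigma<1/\sqrt2$. Thresholds for random *convex* conic problems were found by Amelunxen, Lotz, McCoy and Tropp (2014). Our concern is with the quantitative properties (1.4) and (1.5) of nonmonotone problems, on every symmetric cone and for every $q\notin K$.

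The proof conditions on finitely many steps of an iteration, as in Bolthausen (2014), and then applies the comparison inequality of Gordon (1985, 1988). The idea of using a Gaussian comparison after such conditioning is taken from Celentano (2024). A similar two-stage algorithm appears in Celentano, Fan and Mei (2023). Two further ingredients are needed here. The first is an elementary inequality for complementary pairs, which makes Gordon's bound sharp. The second is a Jordan-algebraic estimate that controls all Jacobians of the projection in a ball at once, although on a nonpolyhedral cone they form an infinite family and vary discontinuously.

Section 2 collects the facts we use. The Jordan-algebraic estimate is proved in Section 3, and the normal map of (1.3) is analyzed in Section 4. Section 5 contains the main theorem. In Section 6 we discuss the P-property and prove sharpness, and Section 7 gives some closing remarks.

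**Notation:** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $A^T$ for the adjoint of $A$, and $E'(x)$ for the Jacobian of a mapping $E$. We put $\Pi(x):=x_+$, $x_-:=x-x_+$ and $|x|:=x_+-x_-$, so that $\|q_-\|=\operatorname{dist}(q,K)$. A *normalized Gaussian vector* has law $N(0,I/n)$ on $\mathcal J$.

## 2 Preliminaries

We refer to Faraut and Korányi (1994) for Euclidean Jordan algebras. The algebra $\mathcal J$ is an orthogonal sum of simple algebras $\mathcal J_\nu$, of dimensions $n_\nu$ and ranks $r_\nu$. On each of them the inner product is a positive multiple of the trace form. Rescaling the components gives an isometry that preserves $K$, so we may assume $\langle x,y\rangle=\operatorname{tr}(x\circ y)$.

Let $z=\sum_i\lambda_ic_i$ be a spectral decomposition, with Peirce spaces $J_{ij}$, and put $\|z\|_\infty:=\max_i|\lambda_i|$. The operator $L(z):h\mapsto z\circ h$ acts on $J_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$. Hence
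$$\|z\circ h\|\le\|z\|_\infty\|h\|. \tag{2.1}$$

Suppose a real function $\psi$ is continuously differentiable near the eigenvalues of $z$. Then the Löwner operator $z\mapsto\sum_i\psi(\lambda_i)c_i$ is continuously differentiable near $z$. Its Jacobian acts on $J_{ij}$ by the divided difference of $\psi$ at $\lambda_i,\lambda_j$ (Sun and Sun 2008). In particular, if $z$ is invertible, then $\Pi'(z)$ is self-adjoint, $0\preceq\Pi'(z)\preceq I$, and $\Pi'(z)z_+=z_+$. The operator $S(z):=2\Pi'(z)-I$ acts on $J_{ij}$ by $(\lambda_i+\lambda_j)/(|\lambda_i|+|\lambda_j|)$. Thus
$$L(|z|)S(z)=L(z),\qquad\|S(z)\|\le1. \tag{2.2}$$

For $w\in\mathcal J$ and $\delta>0$, define
$$\mathcal D(w,\delta):=\overline{\operatorname{conv}}\,\{\Pi'(z):\ z\text{ invertible},\ \|z-w\|<\delta\}.$$

**Lemma 2.1** *If $\|z-w\|<\delta$ and $\|z'-w\|<\delta$, then $z_+-z'_+=D(z-z')$ for some $D\in\mathcal D(w,\delta)$.*

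**Proof.** If $z$ is invertible, the determinant has finitely many zeros on the segment $[z,z']$. We then take for $D$ the mean of $\Pi'$ over this segment. The general case follows by approximation, since $\mathcal D(w,\delta)$ is compact. $\square$

We also use the standard relations
$$\|w_+\|=\operatorname{dist}(w,-K)=\max\{\langle w,x\rangle:x\in K,\ \|x\|\le1\}, \tag{2.3}$$
$$\|z_+-w_+\|^2\le\langle z-w,z_+-w_+\rangle. \tag{2.4}$$
By (2.3), $w\mapsto\|w_+\|$ is sublinear. By (2.4), both $\Pi$ and $|\cdot|$ are nonexpansive.

The natural residual $R(x):=x-(x-F(x))_+$ vanishes exactly at the solutions of (1.1), and
$$\frac{\alpha-1}{\alpha}\|R(x)\|^2\le\Psi_\alpha(x)\le(\alpha-1)\|R(x)\|^2. \tag{2.5}$$
See Tseng, Yamashita and Fukushima (1996) or Kong, Tunçel and Xiu (2009, (6.6)). Differentiation of (1.2) gives
$$\nabla_x\varphi_\alpha=(y-x/\alpha)_+-(y-\alpha x)_+,\qquad \nabla_y\varphi_\alpha=(x-y/\alpha)_+-(x-\alpha y)_+. \tag{2.6}$$

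Next, let $X$ be a random vector with any number of independent $N(0,1/n)$ coordinates. For a locally Lipschitz function $h$, and a Borel set $\mathcal B$ with $\mathbb P(X\in\mathcal B)\ge1/2$, the Gaussian Poincaré and concentration inequalities state that
$$\operatorname{Var}h(X)\le\frac1n\mathbb E\|\nabla h(X)\|^2,\qquad \mathbb P\big(\operatorname{dist}(X,\mathcal B)\ge t\big)\le e^{-nt^2/2}\quad(t>0). \tag{2.7}$$
See Boucheron, Lugosi and Massart (2013). We also recall that $\|G\|\to2$ in probability.

Our last tool is the following form of Gordon's min–max theorem.

**Theorem 2.2** (Gordon 1985, 1988; see also Thrampoulidis, Oymak and Hassibi 2015) *Let $\mathcal H$ be a subspace of $\mathcal J$, and let $G:\mathcal H\to\mathcal J$ have independent $N(0,1/n)$ entries. Let $g,g'$ be independent normalized Gaussian vectors. For every deterministic set $\mathcal S\subseteq\mathcal H\times\mathcal J\times\mathbb R$,*
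$$\mathbb P\big(\exists(v,h,\ell)\in\mathcal S:\|h-Gv\|<\ell\big)\le2\,\mathbb P\big(\exists(v,h,\ell)\in\mathcal S:\big\|h-\|v\|g\big\|-\langle g',v\rangle<\ell\big).$$

To obtain this from the usual statement, write each outer norm as a maximum over the unit sphere. Then exhaust a countable dense subset of $\mathcal S$ by finite sets.

## 3 Jacobians of the Projection

The Jacobian $\Pi'$ jumps where an eigenvalue vanishes, so $\mathcal D(w,\delta)$ need not have small diameter. In this section we show that, for a randomly perturbed center $w$, all its elements nevertheless act in nearly the same way on an independent random vector. Put
$$\operatorname{osc}(w,\delta;g):=\sup\{\|(D-D')g\|:D,D'\in\mathcal D(w,\delta)\}.$$

**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. Let $\mathcal J$ be any Euclidean Jordan algebra, $b\in\mathcal J$ and $0<\delta\le s$. If $g_0,g$ are independent normalized Gaussian vectors, then*
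$$\mathbb E\operatorname{osc}(b+sg_0,\delta;g)^2\le C_0(\delta/s)^{2/5}.$$

**Proof.** Since $\Pi'$ is positively homogeneous of degree zero, we may rescale. In this proof, therefore, $g_0$ and $g$ have law $N(0,I)$, $w=b+g_0$ with $b$ arbitrary, and $\varepsilon=\delta/s$. The point $w$ is almost surely invertible. Put $\Delta(z):=(S(z)-S(w))g$. It suffices to prove
$$\mathbb E\sup_z\|\Delta(z)\|^2\le C_0\varepsilon^{2/5}n, \tag{3.1}$$
where $z$ ranges over the invertible points with $\|z-w\|<\varepsilon\sqrt n$.

Fix $\theta\in(0,1]$. In Steps 1 and 2 we work in one simple component, of dimension $n_\nu$ and rank $r_\nu$, and omit the index $\nu$ on vectors. Set
$$\tau:=\theta\sqrt{n_\nu/r_\nu},\qquad T(z):=\tau\big(L(|z|)+\tau I\big)^{-1}.$$
The operator $T(z)$ is a contraction and commutes with $S(z)$.

*Step 1: a deterministic estimate.* By (2.2) and the resolvent identity,
$$L(|z|)\Delta(z)=(z-w)\circ g-(|z|-|w|)\circ(S(w)g),$$
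$$T(z)-T(w)=\big(L(|z|)+\tau I\big)^{-1}L(|w|-|z|)\,T(w).$$
The second identity and (2.1) give
$$\|T(z)u\|\le\|T(w)u\|+\tau^{-1}\|z-w\|\,\|T(w)u\|_\infty\qquad\text{for every }u.$$
Since $\Delta=(L(|z|)+\tau I)^{-1}L(|z|)\Delta+T(z)\Delta$, we obtain
$$\begin{aligned}\|\Delta(z)\|&\le\tau^{-1}\|L(|z|)\Delta(z)\|+\|T(z)g\|+\|T(z)S(w)g\|\\&\le2\|T(w)g\|+\theta^{-1}\Lambda_\nu\|z-w\|,\end{aligned} \tag{3.2}$$
where
$$\Lambda_\nu:=\sqrt{r_\nu/n_\nu}\,\big(\|g\|_\infty+\|S(w)g\|_\infty+\|T(w)g\|_\infty+\|T(w)S(w)g\|_\infty\big).$$
We also have $\|\Delta(z)\|\le2\|g\|\le2\sqrt{n_\nu}\,\Lambda_\nu$. Use this bound when $\Lambda_\nu>1/\theta$, and (3.2) otherwise. In both cases,
$$\|\Delta(z)\|^2\le8\|T(w)g\|^2+2\theta^{-4}\|z-w\|^2+4\theta^2n_\nu\Lambda_\nu^4. \tag{3.3}$$

*Step 2: two expectations.* We first show that $\mathbb E\Lambda_\nu^4$ is bounded by an absolute constant. Given $w$, each of the four vectors in $\Lambda_\nu$ has the form $u=Bg$ with $\|B\|\le1$.

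If $r_\nu\le3$, it is enough to use $\|u\|_\infty\le\|g\|$. If $r_\nu\ge4$, the component consists of the Hermitian matrices of order $r_\nu$ over the reals, the complex numbers or the quaternions. Then $\|u\|_\infty\le2\max_a|\langle u,aa^*\rangle|$, where $a$ runs over a $1/4$-net of the unit sphere with at most $9^{4r_\nu}$ points. Each $\langle u,aa^*\rangle$ is a centered Gaussian variable of variance at most one. Hence $\mathbb E\|u\|_\infty^4=O(r_\nu^2)$. This suffices because $r_\nu\le2n_\nu/r_\nu$.

Next let $Q$ be the Löwner operator of $\psi(t)=\tau t/(|t|+\tau)$. We have $|\psi|\le\tau$ and $\psi'(t)=\tau^2/(|t|+\tau)^2$. The divided difference of $\psi$ at $\lambda_i,\lambda_j$ is therefore at least
$$\frac{\tau^2}{(\max\{|\lambda_i|,|\lambda_j|\}+\tau)^2}\ge\frac14\cdot\frac{\tau^2}{\big(\frac12(|\lambda_i|+|\lambda_j|)+\tau\big)^2}.$$
Thus $T(w)^2\preceq4Q'(w)$. Writing $\operatorname{Tr}$ for the trace of an operator, we get
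$$\mathbb E\|T(w)g\|^2=\mathbb E\operatorname{Tr}T(w)^2\le4\,\mathbb E\operatorname{Tr}Q'(w)=4\,\mathbb E\langle g_0,Q(w)\rangle\le4\tau\sqrt{n_\nu r_\nu}=4\theta n_\nu,$$
where the second equality is Gaussian integration by parts.

*Step 3: summation.* Add (3.3) over the components. The left side of (3.1) is then at most
$$\big(32\theta+2\varepsilon^2\theta^{-4}+O(\theta^2)\big)n.$$
The choice $\theta=\varepsilon^{2/5}$ proves (3.1). $\square$

## 4 The Normal Map

Put $b:=-q$ and $\rho:=\sigma/\sqrt2$. By positive homogeneity we assume $\|b_+\|=\|q_-\|=1$. The solutions of (1.1), (1.3) are the points $z_+$ for which $z$ is a zero of the normal map (Robinson 1992)
$$f(z):=z-b-\sigma Gz_+.$$
In this section we construct an approximate zero $\bar z$ of $f$ for $\sigma<\sqrt2$. We then show that $f$ is large away from $\bar z$ and uniformly nonsingular near $\bar z$.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$, uniformly in $\mathcal J$ and $b$, with all other parameters fixed. In this section $C$ denotes positive constants that depend only on $\sigma$.

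For a normalized Gaussian vector $g$ and $s\ge0$, define
$$N(s):=\big(\mathbb E\|(b+\sigma sg)_+\|^2\big)^{1/2}.$$
Self-duality of $K$ gives $\|g\|^2=\|g_+\|^2+\|(-g)_+\|^2$, so $\mathbb E\|g_+\|^2=1/2$. Sublinearity and Jensen's inequality now give
$$N(s)\ge N(0)=1,\qquad|N(s)-N(s')|\le\rho|s-s'|. \tag{4.1}$$
If $\sigma<\sqrt2$, then $N$ has a unique fixed point $s_*$, and $1\le s_*\le1/(1-\rho)$.

Let $g_1,\dots,g_p$ be independent normalized Gaussian vectors. For $\xi\in\mathbb R^p$ put
$$\Gamma\xi:=\sum_{j}\xi_jg_j,\qquad w(\xi):=b+\sigma\Gamma\xi.$$
When $\sigma<\sqrt2$, put also $d(\xi):=\big|\|\xi\|-s_*\big|$.

**Lemma 4.1** *Fix $\sigma>0$, $p$ and $\eta>0$. W.h.p., $\|\Gamma\|\le2$ and*
$$\big|\|w(\xi)_+\|-N(\|\xi\|)\big|\le\eta(1+\|\xi\|)\qquad\text{for all }\xi. \tag{4.2}$$
*If $\sigma<\sqrt2$, there is a deterministic $\lambda\in[-\rho,\rho]$ such that w.h.p.*
$$\|\sigma\Gamma^Tw(\xi)_+-\lambda\xi\|\le\eta\qquad\text{whenever }\|\xi\|=s_*, \tag{4.3}$$
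$$\|w(\xi)_+-w(\xi')_+\|\le\sqrt\rho\,\|\xi-\xi'\|+4d(\xi)+4d(\xi')+\eta\qquad\text{for all }\xi,\xi'. \tag{4.4}$$

**Proof.** The matrix $\Gamma^T\Gamma$ tends to the identity in probability. For fixed $\xi$, the variance of $\|w(\xi)_+\|$ is at most $\sigma^2\|\xi\|^2/n$ by (2.7). So $\|w(\xi)_+\|-N(\|\xi\|)\to0$ in probability. This difference is $3\sigma$-Lipschitz in $\xi$ when $\|\Gamma\|\le2$, and a finite net gives (4.2) for $\|\xi\|\le1$.

For a unit vector $\omega$ and $\mu\in[0,1]$, put
$$Y(\mu,\omega):=\|(\mu b+\sigma\Gamma\omega)_+\|,\qquad m(\mu):=\big(\mathbb EY(\mu,\omega)^2\big)^{1/2}.$$
Since $\|b_+\|=1$, both $Y-\mu$ and $m-\mu$ are nonincreasing in $\mu$. The second function is continuous, with values in $[-1,\rho]$. We can therefore partition $[0,1]$ so that it changes by at most $\eta/2$ on each piece, using a number of points bounded in terms of $\sigma$ and $\eta$. By the net argument, w.h.p. $|Y-m|\le\eta/2$ at these points for all $\omega$. Monotonicity then gives $|Y-m|\le\eta$ everywhere. Division by $\mu$ proves (4.2) for $\xi=\omega/\mu$.

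For (4.3), let $\lambda:=\sigma s_*^{-1}\mathbb E\langle g,(b+\sigma s_*g)_+\rangle$. By (2.3) and the Cauchy–Schwarz inequality,
$$|\lambda|\le\sigma s_*^{-1}N(s_*)/\sqrt2=\rho.$$
Let $\|\xi\|=s_*$. Since $\Gamma\xi'$ is independent of $\Gamma\xi$ for $\xi'\perp\xi$, the mean of $\sigma\Gamma^Tw(\xi)_+$ is $\lambda\xi$. By (2.7), each of its coordinates has variance at most $C/n$. It is $4\sigma^2$-Lipschitz in $\xi$ when $\|\Gamma\|\le2$. A finite net gives (4.3).

Finally, apply (4.3) with $(1-\rho)\eta^2/4$ in place of $\eta$. For $\|\xi\|=\|\xi'\|=s_*$, inequality (2.4) yields
$$\|w(\xi)_+-w(\xi')_+\|^2\le\big\langle\xi-\xi',\sigma\Gamma^T(w(\xi)_+-w(\xi')_+)\big\rangle\le\rho\|\xi-\xi'\|^2+\eta^2.$$
In general, replace $\xi$ and $\xi'$ by nearest points of the sphere of radius $s_*$. Since $\sigma\|\Gamma\|\le3$, this gives (4.4). $\square$

In the next lemma it is essential that the radius $\delta_0$ does not depend on $p$.

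**Lemma 4.2** *Let $0<\sigma<\sqrt2$ and $0<\kappa<1$. There is $\delta_0=\delta_0(\sigma,\kappa)\in(0,\kappa]$ such that the following holds w.h.p. for each fixed $p\ge2$. For all orthonormal $\omega,\omega'\in\mathbb R^p$ and all $D,D'\in\mathcal D(w(s_*\omega),\delta_0)$,*
$$\|(D-D')\Gamma\omega'\|\le\kappa,\qquad\sigma\|D\Gamma\omega'\|\le\sqrt\rho+\kappa.$$

**Proof.** By Theorem 3.1 and Markov's inequality, we can choose $\delta_0$ so that
$$\mathcal B:=\{(g_0,g):\operatorname{osc}(b+\sigma s_*g_0,2\delta_0;g)\le\kappa/6\}$$
contains a pair of independent normalized Gaussian vectors with probability at least $1/2$. For fixed orthonormal $\omega,\omega'$, the vectors $\Gamma\omega,\Gamma\omega'$ form such a pair.

Fix $t>0$ with $t\le\kappa/6$ and $\sigma t/(1-\rho)\le\delta_0$. By (2.7) and a finite net, w.h.p. $(\Gamma\omega,\Gamma\omega')$ is at distance less than $t$ from $\mathcal B$ for all orthonormal pairs. Since $\|D-D'\|\le1$, it follows that
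$$\operatorname{osc}(w(s_*\omega),\delta_0;\Gamma\omega')\le\kappa/3. \tag{4.5}$$
This proves the first inequality.

Put $\tau=\delta_0/6$ and $\xi^\pm=\sqrt{s_*^2-\tau^2}\,\omega\pm\tau\omega'$. Both $w(\xi^+)$ and $w(\xi^-)$ are at distance less than $\delta_0$ from $w(s_*\omega)$. By Lemma 2.1 and (4.4), some $\bar D\in\mathcal D(w(s_*\omega),\delta_0)$ satisfies
$$2\tau\sigma\|\bar D\Gamma\omega'\|\le2\tau\sqrt\rho+\eta.$$
Take $\eta=\tau\kappa$ and use (4.5) to pass from $\bar D$ to $D$. $\square$

We now relate $\Gamma$ to $G$. Consider the projection iteration
$$x^0:=0,\qquad x^{j+1}:=(b+\sigma Gx^j)_+.$$
Fix $k<n$. Let $a_1,\dots,a_k$ be obtained from $x^1,\dots,x^k$ by the Gram–Schmidt process. If $x^j$ lies in the span of $a_1,\dots,a_{j-1}$, we use in its place the first vector of a fixed basis that does not.

Put $g_j:=Ga_j$, and let $P$ be the orthogonal projection onto $\{a_1,\dots,a_k\}^\perp$. Each $a_j$ is determined by $g_1,\dots,g_{j-1}$. By induction and orthogonal invariance, $g_1,\dots,g_k$ are independent normalized Gaussian vectors. Conditionally on them, the restriction of $G$ to the range of $P$ has independent $N(0,1/n)$ entries.

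Add two normalized Gaussian vectors $g_{k+1}$ and $g':=g_{k+2}$, independent of each other and of $G$, and form $\Gamma$ with $p=k+2$. For $v\in\mathcal J$ define
$$\xi(v):=\big(\langle v,a_1\rangle,\dots,\langle v,a_k\rangle,\|Pv\|,0\big)\in\mathbb R^{k+2}.$$
For every $v$ and every $j\le k$,
$$\|\xi(v)\|=\|v\|,\qquad\langle\xi(v),\xi(x^j)\rangle=\langle v,x^j\rangle,\qquad Gx^j=\Gamma\xi(x^j). \tag{4.6}$$

Let $\mathcal S\subseteq\mathcal J\times\mathcal J\times\mathbb R$ be determined by $g_1,\dots,g_k$. The sets used below depend semialgebraically on these vectors, so the events involved are measurable. Applying Theorem 2.2 conditionally gives
$$\mathbb P\big(\exists(v,h,\ell)\in\mathcal S:\|h-\sigma Gv\|<\ell\big)\le2\,\mathbb P\big(\exists(v,h,\ell)\in\mathcal S:\Theta(v,h)<\ell\big), \tag{4.7}$$
where
$$\Theta(v,h):=\|h-\sigma\Gamma\xi(v)\|-\sigma\langle g',Pv\rangle.$$
Since $\mathbb E\|(I-P)g'\|^2=k/n$, for each fixed $\eta>0$ we have w.h.p.
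$$\Theta(v,h)\ge\|h-\sigma\Gamma\xi(v)\|-\sigma\langle g',v\rangle-\eta\|v\|\qquad\text{for all }v,h. \tag{4.8}$$

The recursion in the next proof is of the kind familiar from random neural networks; see, e.g., Poole et al. (2016).

**Lemma 4.3** *Let $0<\sigma<\sqrt2$ and $0<\varepsilon<1/2$. There is $k=k(\sigma,\varepsilon)$ such that the points $\bar x:=x^k$ and $\bar z:=b+\sigma G\bar x$ satisfy w.h.p.*
$$\big|\|\bar x\|-s_*\big|\le\varepsilon,\qquad\|\bar z_+-\bar x\|\le\varepsilon. \tag{4.9}$$

**Proof.** Put $d_j:=|\|x^j\|-s_*|$ and $t_j:=\|x^{j+1}-x^j\|$. Then $d_0=s_*$ and $t_0=1$. By (4.1), (4.2), (4.4) and (4.6), w.h.p. we have for $1\le j\le k$
$$d_j\le\rho d_{j-1}+\eta(1+s_*+d_{j-1}),\qquad t_j\le\sqrt\rho\,t_{j-1}+4d_j+4d_{j-1}+\eta.$$
For $\eta=0$ these recursions force $d_j,t_j\to0$ at a rate that depends only on $\sigma$. Choose $k$ so that the resulting bounds on $d_k$ and $t_k$ are at most $\varepsilon/2$. Then choose $\eta$ small enough. $\square$

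The following inequality is responsible for the sharp threshold. It is valid for every $\sigma>0$ and $k\ge0$.

**Lemma 4.4** *Suppose (4.2) holds. Let $z\in\mathcal J$, $x=z_+$ and $\tau\ge\|z-w(\xi(x))\|$. With $s=\|x\|$ and $s'=\sqrt{s^2+\tau^2}$,*
$$2\tau\big(\tau-\sigma\langle g',x\rangle\big)\ge s'^2+N(s)^2-2sN(s')-C\eta(1+s')^2. \tag{4.10}$$

**Proof.** Write $w=w(\xi(x))$ and $z=x-y$, where $y\in K$ and $\langle x,y\rangle=0$. By (2.3),
$$\tau^2\ge\|x-y-w\|^2=s^2-2\langle x,w\rangle+\|w+y\|^2\ge s^2-2\langle x,w\rangle+\|w_+\|^2.$$
For $w':=w+\sigma\tau g'$, relation (2.3) also gives $\langle w',x\rangle\le s\|w'_+\|$. Hence
$$2\sigma\tau\langle g',x\rangle=2\langle w',x\rangle-2\langle w,x\rangle\le2s\|w'_+\|+\tau^2-s^2-\|w_+\|^2.$$
So the left side of (4.10) is at least $s'^2+\|w_+\|^2-2s\|w'_+\|$.

The last coordinate of $\xi(x)$ is zero, so $w'=w(\xi')$ with $\|\xi'\|=s'$. Apply (4.2) to $w$ and $w'$, and use $N(s)\le1+\rho s$. $\square$

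**Proposition 4.5** *Let $0<\sigma<\sqrt2$. There is $C_1=C_1(\sigma)$ such that, for every $\varepsilon\in(0,1/2)$ and with $\bar z$ as in Lemma 4.3, w.h.p.*
$$\|z-\bar z\|\le C_1\big(\|f(z)\|+\varepsilon\big)\qquad\text{for all }z\in\mathcal J. \tag{4.11}$$

**Proof.** By (4.7), it suffices to show that w.h.p.
$$\Theta(z_+,z-b)\ge\|z-\bar z\|/C_1-\varepsilon\qquad\text{for all }z. \tag{4.12}$$
Assume the conclusions of Lemma 4.1, together with (4.8) and (4.9), for a small $\eta$ chosen below. Put
$$x=z_+,\quad s=\|x\|,\quad\xi=\xi(x),\quad\bar\xi=\xi(\bar x),\quad t=\|z-w(\xi)\|.$$

We first bound $\Theta$ below in terms of $t$. Apply Lemma 4.4 with $\tau=t+\sqrt\eta\,(1+s)$. By (4.1) and the inequality $2s(s'-s)\le\tau^2$,
$$s'^2+N(s)^2-2sN(s')\ge\tau^2+(N(s)-s)^2-2\rho s(s'-s)\ge(1-\rho)\tau^2.$$
Moreover, $\eta(1+s')^2\le2\sqrt\eta\,(1+s)\tau+2\eta\tau^2$. Divide (4.10) by $2\tau$ and use (4.8). For small $\eta$ this gives
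$$\Theta(x,z-b)\ge\frac{1-\rho}4\,t-C\sqrt\eta\,(1+s). \tag{4.13}$$

We next bound $\|z-\bar z\|$ in terms of $t$. Since $\|x-w(\xi)_+\|\le t$, relations (4.1) and (4.2) give
$$(1-\rho)d(\xi)\le|s-N(s)|\le t+\eta(1+s).$$
Since $\bar z=w(\bar\xi)$, we also have
$$\begin{aligned}\|\xi-\bar\xi\|=\|x-\bar x\|&\le t+\|w(\xi)_+-w(\bar\xi)_+\|+\varepsilon\\&\le t+\sqrt\rho\,\|\xi-\bar\xi\|+4d(\xi)+5\varepsilon+\eta,\end{aligned}$$
where the equality comes from (4.6) and the inequalities from (4.9) and (4.4). Finally, $\|z-\bar z\|\le t+3\|\xi-\bar\xi\|$. Together these estimates give
$$\|z-\bar z\|\le C'\big(t+\varepsilon+\eta(1+s)\big)$$
with $C'$ depending only on $\sigma$.

Insert this in (4.13) and use $s\le\|z-\bar z\|+\|\bar z_+\|\le\|z-\bar z\|+C$. We obtain
$$\Theta(x,z-b)\ge\frac{1-\rho}{4C'}\|z-\bar z\|-\frac\varepsilon4-C\sqrt\eta\,\big(1+\|z-\bar z\|\big).$$
For sufficiently small $\eta=\eta(\sigma,\varepsilon)$, this implies (4.12) with $C_1=8C'/(1-\rho)$. $\square$

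**Proposition 4.6** *Let $0<\sigma<\sqrt2$. There are $\gamma,\delta\in(0,1/2)$, depending only on $\sigma$, such that for every $\varepsilon\in(0,\delta]$ and with $\bar z$ as in Lemma 4.3, w.h.p.*
$$\|(I-\sigma GD)h\|\ge\gamma\|h\|\qquad\text{for all }h\in\mathcal J,\ D\in\mathcal D(\bar z,\delta). \tag{4.14}$$

**Proof.** Let $\kappa\in(0,1)$ be chosen below. Take $\delta=\delta_0(\sigma,\kappa)/4$ and $\eta=\kappa$. By (4.7), it suffices to show that w.h.p. $\Theta(Dh,h)\ge\gamma$ for all unit vectors $h$ and all $D\in\mathcal D(\bar z,\delta)$.

Assume the conclusions of Lemmas 4.1 and 4.2, together with (4.8) and (4.9). Put $\bar\xi=\xi(\bar x)$ and $\omega=\bar\xi/\|\bar\xi\|$. Since $\|\bar z-w(s_*\omega)\|\le3\varepsilon$, we have
$$\mathcal D(\bar z,\delta)\subseteq\mathcal D(w(s_*\omega),\delta_0).$$

Let $D_0\in\mathcal D(\bar z,\delta)$ be the mean of $\Pi'$ over the ball of radius $\delta$ about $\bar z$. The vector $g'$ is independent of $D_0,g_1,\dots,g_{k+1}$. Hence $\langle D_0g',g_j\rangle\to0$ in probability for $j\le k+1$. We may therefore also assume
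$$|\langle D_0g',\Gamma\xi(v)\rangle|\le\kappa\qquad\text{whenever }\|v\|\le1.$$

Fix $h$ and $D$. Put $v=Dh$, $\xi=\xi(v)$ and $t=\|h-\sigma\Gamma\xi\|$, so that $\|\xi\|\le1$ and $t\le4$. The last coordinate vector of $\mathbb R^{k+2}$ is orthogonal to $\omega$, so Lemma 4.2 applies to $g'$. It gives
$$\sigma\langle g',v\rangle=\sigma\langle Dg',h-\sigma\Gamma\xi\rangle+\sigma^2\langle Dg',\Gamma\xi\rangle\le(\sqrt\rho+\kappa)t+6\kappa.$$
Thus, by (4.8),
$$\Theta(v,h)\ge(1-\sqrt\rho)t-11\kappa. \tag{4.15}$$

It remains to bound $t$ from below. We first control the component of $\xi$ along $\omega$. From $\Pi'(z)z_+=z_+$ and (4.9) we get $\|D\bar x-\bar x\|\le\delta+\varepsilon\le\kappa$. From (4.3) and (4.9) we get $\|\sigma\Gamma^T\bar x-\lambda\bar\xi\|\le C\kappa$. By (4.6),
$$\langle\xi,\bar\xi\rangle=\langle h,D\bar x\rangle=\langle h,D\bar x-\bar x\rangle+\langle h-\sigma\Gamma\xi,\bar x\rangle+\langle\xi,\sigma\Gamma^T\bar x\rangle.$$
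Therefore $(1-\lambda)|\langle\xi,\bar\xi\rangle|\le C(t+\kappa)$. Since $\lambda\le\rho$ and $\|\bar\xi\|\ge1/2$, it follows that
$$|\langle\xi,\omega\rangle|\le C(t+\kappa).$$

Now apply Lemma 4.2 to the component of $\xi$ orthogonal to $\omega$:
$$\|\xi\|=\|Dh\|\le t+\sigma\|D\Gamma\xi\|\le t+3|\langle\xi,\omega\rangle|+\sqrt\rho\,\|\xi\|+\kappa.$$
Hence $\|\xi\|\le C(t+\kappa)$, and
$$1=\|h\|\le t+3\|\xi\|\le C(t+\kappa).$$
For a sufficiently small $\kappa=\kappa(\sigma)$, this and (4.15) bound $\Theta(v,h)$ below by a positive constant depending only on $\sigma$. $\square$

## 5 Error Bound and Stationary Points

We now transfer these estimates to the implicit Lagrangian. For an integer $k$, consider the first-order method
$$x^0:=0,\qquad x^{j+1}:=\begin{cases}\big(x^j-F(x^j)\big)_+,&j<k,\\[2pt]x^j-\dfrac1{72\alpha}\nabla\Psi_\alpha(x^j),&j\ge k.\end{cases} \tag{5.1}$$

The main theorem also covers small nonlinear perturbations of (1.3), which may depend on $G$.

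**Theorem 5.1** *Let $0<\sigma<\sqrt2$ and $\alpha>1$. There are constants $c\in(0,1)$, $C>0$ and an integer $k$, depending only on $\sigma$ and $\alpha$, with the following property. Let $\mathcal J$ be any Euclidean Jordan algebra of dimension $n$, let $q\notin K$ be deterministic, and let $M=I-\sigma G$ be as in (1.3). With probability at least $1-Ce^{-cn}$, the statements below hold simultaneously for all continuously differentiable $F:\mathcal J\to\mathcal J$ such that*
$$\|F(0)-q\|\le c\|q_-\|,\qquad\sup_x\|F'(x)-M\|\le c,$$
*and in particular for $F(x)=Mx+q$.*

*(i) Problem (1.1) has a unique solution $x^*$, and*
$$c\|x-x^*\|^2\le\Psi_\alpha(x)\le C\|x-x^*\|^2\qquad\text{for all }x\in\mathcal J.$$

*(ii) If $\Psi_\alpha(x)\le c\|q_-\|^2$, then $\|\nabla\Psi_\alpha(x)\|^2\ge c\,\Psi_\alpha(x)$. In particular, $x^*$ is the only stationary point in this level set.*

*(iii) If $F$ is affine, the iterates (5.1) satisfy $\|x^j-x^*\|\le C(1-c)^j\|q_-\|$ for all $j\ge k$.*

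**Proof.** Replacing $F(x)$ by $F(\|q_-\|x)/\|q_-\|$, we may assume $\|q_-\|=1$. Take $C_1,\gamma,\delta$ from Propositions 4.5 and 4.6. Let $\varepsilon\in(0,\delta]$ satisfy
$$4C_1\varepsilon\le\delta/2,\qquad8\varepsilon/\gamma\le\delta/2.$$
One more condition on $\varepsilon$ is imposed in Step 4. Let $k=k(\sigma,\varepsilon)$. In Steps 2 and 3, the constants depend only on $\sigma$ and $\alpha$, and not on $\varepsilon$.

*Step 1: perturbations and the probability bound.* Let $\mathcal G$ be the set of $G$ for which $\|\sigma G\|\le3$ and (4.9), (4.11), (4.14) hold. It has probability at least $1/2$ when $n\ge n_0(\sigma,\varepsilon)$.

Fix $G_0\in\mathcal G$, with its points $\bar x$ and $\bar z$. Put $H(x):=x-F(x)$ and $f_F(z):=z-H(z_+)$. Suppose that
$$\|H(0)-b\|\le\zeta,\qquad\sup_x\|H'(x)-\sigma G_0\|\le\zeta. \tag{5.2}$$
Then $\|H(x)-b-\sigma G_0x\|\le\zeta(1+\|x\|)$. Recall also that $\|z_+\|\le\|z-\bar z\|+s_*+1$. For sufficiently small $\zeta=\zeta(\sigma,\varepsilon)\le1$, relations (4.9), (4.11) and (4.14) therefore give
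$$\|f_F(\bar z)\|\le4\varepsilon,\qquad\|z-\bar z\|\le2C_1\|f_F(z)\|+4C_1\varepsilon\quad\text{for all }z, \tag{5.3}$$
$$\|(I-BD)^{-1}\|\le2/\gamma\qquad\text{if }\|B-\sigma G_0\|\le\zeta,\ D\in\mathcal D(\bar z,\delta). \tag{5.4}$$
Moreover, $H$ is $4$-Lipschitz. After decreasing $\zeta$, the point $x^k$ of (5.1) lies within $\varepsilon$ of $\bar x$.

By (2.7), for $n\ge n_0$ the Frobenius distance from $G$ to $\mathcal G$ is less than $\zeta/(2\sigma)$ with probability at least $1-\exp(-n\zeta^2/(8\sigma^2))$. On this event, and for $c\le\zeta/2$, a single $G_0\in\mathcal G$ satisfies (5.2) for all $F$ in the theorem. Dimensions $n<n_0$ are covered by enlarging $C$. It remains to deduce (i)–(iii) from (5.2)–(5.4).

*Step 2: proof of (i).* Let $z,z'$ lie in the open ball $U$ of radius $\delta$ about $\bar z$. By Lemma 2.1,
$$f_F(z)-f_F(z')=(I-BD)(z-z'),$$
where $D\in\mathcal D(\bar z,\delta)$ and $B$ is the mean of $H'$ over $[z'_+,z_+]$. By (5.4) and continuity,
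$$\|f_F(z)-f_F(z')\|\ge\frac\gamma2\|z-z'\|\qquad\text{for }z,z'\in\overline U. \tag{5.5}$$
By invariance of domain, $f_F(U)$ is open. Its boundary lies in $f_F(\partial U)$, so it contains the open ball of radius $\gamma\delta/2$ about $f_F(\bar z)$. By (5.3), $f_F$ has a zero $z^*$ with
$$\|z^*-\bar z\|\le8\varepsilon/\gamma\le\delta/2.$$
The point $x^*:=z^*_+$ solves (1.1), and $z^*=H(x^*)$.

If $z\notin U$, then (5.3) gives $\|z-\bar z\|\le4C_1\|f_F(z)\|$, and so $\|z-z^*\|\le6C_1\|f_F(z)\|$. Together with (5.5), this shows
$$\|z-z^*\|\le C\|f_F(z)\|\qquad\text{for all }z.$$

Given $x$, take $z=H(x)$. Then $R(x)=x-z_+$, and $\|f_F(z)\|=\|H(x)-H(z_+)\|\le4\|R(x)\|$. Hence
$$\|x-x^*\|\le\|R(x)\|+\|z-z^*\|\le C\|R(x)\|.$$
Conversely, $\|R(x)\|\le5\|x-x^*\|$. Part (i), including uniqueness, now follows from (2.5).

*Step 3: proof of (ii).* Let $y=F(x)$, and define
$$x_1=(x-y/\alpha)_+,\quad y_1=(y-\alpha x)_+,\qquad x_2=(x-\alpha y)_+,\quad y_2=(y-x/\alpha)_+.$$
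For $i=1,2$, the vectors $x_i,y_i\in K$ are orthogonal. Thus $z_i:=x_i-y_i$ satisfies $(z_i)_+=x_i$. By (2.6),
$$u:=\nabla_x\varphi_\alpha(x,y)=y_2-y_1,\qquad v:=\nabla_y\varphi_\alpha(x,y)=x_1-x_2,\qquad h:=u+v=z_1-z_2.$$

The points $z_1,z_2$ are Lipschitz functions of $x$, with constants depending only on $\alpha$. Both equal $z^*$ at $x=x^*$. By (i), there is $c_0>0$ such that $z_1,z_2\in U$ whenever $\Psi_\alpha(x)\le c_0$.

For such $x$, Lemma 2.1 gives $v=Dh$ with $D\in\mathcal D(\bar z,\delta)$. With $B=H'(x)$,
$$\nabla\Psi_\alpha(x)=u+F'(x)^Tv=(I-B^TD)h.$$
Since $D$ is self-adjoint, $I-B^TD$ is the adjoint of $I-DB$. Moreover,
$$(I-DB)^{-1}=I+D(I-BD)^{-1}B.$$
So (5.4) yields
$$\|h\|\le(1+8/\gamma)\|\nabla\Psi_\alpha(x)\|. \tag{5.6}$$

To compare $h$ with the residual, use $w_+-(-w)_+=w$ in (2.6). This gives
$$u+\alpha v=(\alpha-\alpha^{-1})(x-x_2),\qquad v+\alpha u=(\alpha-\alpha^{-1})(y-y_1).$$
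Since $0\preceq D\preceq I$, we have $\|u\|,\|v\|\le\|h\|$. Thus $(x,y)$ is within $C\|h\|$ of the complementary pair $(x_1,y_1)$. The Lipschitz map $(x,y)\mapsto x-(x-y)_+$ vanishes at that pair, so $\|R(x)\|\le C\|h\|$. With (5.6) and (2.5), we obtain $c_1>0$ such that
$$\|\nabla\Psi_\alpha(x)\|^2\ge c_1\Psi_\alpha(x)\qquad\text{whenever }\Psi_\alpha(x)\le c_0. \tag{5.7}$$

*Step 4: proof of (iii).* We have
$$\|x^k-x^*\|\le\|x^k-\bar x\|+\|\bar x-\bar z_+\|+\|\bar z-z^*\|\le(2+8/\gamma)\varepsilon.$$
Neither $c_0$ nor the constants of Step 2 depend on $\varepsilon$. We may therefore fix $\varepsilon=\varepsilon(\sigma,\alpha)$ so small that $\Psi_\alpha(x^k)\le c_0$.

Let $F$ be affine. Since $\|F'\|\le5$, formula (2.6) shows that $u$ and $v$ are $12\alpha$-Lipschitz in $x$. So $\nabla\Psi_\alpha$ is $72\alpha$-Lipschitz. As in Polyak (1963), the descent lemma and (5.7) give, by induction on $j\ge k$,
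$$\Psi_\alpha(x^{j+1})\le\Psi_\alpha(x^j)-\frac{\|\nabla\Psi_\alpha(x^j)\|^2}{144\alpha}\le\Big(1-\frac{c_1}{144\alpha}\Big)\Psi_\alpha(x^j).$$
Part (iii) follows from (i), after decreasing $c$ and increasing $C$. $\square$

**Remark.** For $F(x)=Mx+q$ we have $\|R(0)\|=\|q_-\|$. By (i), $\|x^*\|$ is therefore comparable to $\|q_-\|$. The level set in (ii) thus contains a ball about $x^*$ whose radius is a fixed fraction of $\|x^*\|$, and (iii) bounds the relative error.

## 6 P-property and Sharpness

A linear transformation $M$ has the *P-property* (Gowda, Sznajder and Tao 2004) if $x=0$ is the only point such that $x$ and $Mx$ operator commute and $x\circ Mx\in-K$. It has the *Cartesian $P_0$-property* (Kong, Tunçel and Xiu 2009) if every $x\ne0$ has a simple component with $x^{(\nu)}\ne0$ and $\langle x^{(\nu)},(Mx)^{(\nu)}\rangle\ge0$. We first show that for $1<\sigma<\sqrt2$ neither property can account for Theorem 5.1.

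**Proposition 6.1** *Let $\sigma>1$. With probability tending to one, $M=I-\sigma G$ has neither the P-property nor the Cartesian $P_0$-property. Moreover, there is then a vector $q$, depending on $G$, for which (1.1), (1.3) has more than one solution.*

**Proof.** The largest real eigenvalue of $G$ tends to $1$ in probability (Rider and Sinclair 2014; Poplavskyi, Tribe and Zaboronski 2017). Hence, with probability tending to one, $Mx=-\mu x$ for some $\mu>0$ and $x\ne0$. This $x$ violates both definitions.

Put $x_1=x_+$, $x_2=(-x)_+$ and $q=\mu x_2-Mx_1$. Then $Mx_1+q=\mu x_2$ and $Mx_2+q=\mu x_1$. So $x_1$ and $x_2$ are distinct solutions. $\square$

We next show that the bound $\sigma<\sqrt2$ cannot be improved along any sequence of symmetric cones of growing dimension.

**Theorem 6.2** *Let $\sigma\ge\sqrt2$ and $A>0$. There are $c,C>0$, depending only on $\sigma$ and $A$, with the following property. For every Euclidean Jordan algebra of dimension $n$ and every deterministic nonzero $q\in-K$, with probability at least $1-Ce^{-cn}$ problem (1.1), (1.3) has no solution with $\|x\|\le A\|q\|$.*

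*Consequently, for fixed $\alpha>1$ and $c'>0$, the probability that there is a solution $x^*$ with $\Psi_\alpha(x)\ge c'\|x-x^*\|^2$ for all $x$ tends to zero.*

**Proof.** Normalize $b=-q\in K$ by $\|b\|=1$. Since $w_+-w\in K$ for all $w$,
$$\frac d{d\mu}\mathbb E\|(\mu b+\sigma g)_+\|^2=2\,\mathbb E\langle b,(\mu b+\sigma g)_+\rangle\ge2\,\mathbb E\langle b,\mu b+\sigma g\rangle=2\mu.$$
Integrate this over $[0,1/s]$ and over $[1/s',1/s]$, and use $\rho\ge1$. For $0<s\le s'$, and also for $s=0$, we get
$$N(s)^2\ge1+s^2,\qquad s^2N(s')^2\le s'^2N(s)^2-(s'^2-s^2).$$
With $t^2=s'^2-s^2$, it follows that
$$\begin{aligned}\big(s'^2+N(s)^2\big)^2-4s^2N(s')^2&\ge\big(N(s)^2-s'^2\big)^2+4t^2\\&\ge\max\{1-t^2,0\}^2+4t^2\ge1.\end{aligned}$$
Factoring the left side gives
$$s'^2+N(s)^2-2sN(s')\ge\frac1{s'^2+N(s)^2+2sN(s')}. \tag{6.1}$$

Now use the construction of Section 4 with $k=0$, so that $P=I$. Assume $\|\Gamma\|\le2$ and (4.2). Let $x=z_+$ satisfy $s=\|x\|\le A$, and put $t=\|z-w(\xi(x))\|$. Then
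$$\Theta(x,z-b)=t-\sigma\langle g',x\rangle.$$
If $t\ge2\sigma A+1$, this is at least $1$. Otherwise, by (4.1), the right side of (6.1) is at least some $c_2=c_2(\sigma,A)>0$. Lemma 4.4, with $\tau=t$ and $\eta$ small, then gives $2t\,\Theta(x,z-b)\ge c_2/2$. In both cases $\Theta(x,z-b)\ge c_3$ for some $c_3=c_3(\sigma,A)>0$.

By (4.7), w.h.p.
$$\inf\{\|f(z)\|:\|z_+\|\le A\}\ge c_3.$$
This infimum is $\sigma A$-Lipschitz in $G$ for the Frobenius norm. By (2.7), it is positive with probability at least $1-Ce^{-cn}$. This proves the first assertion.

For the second, take $x=0$ in the error bound. By (2.5), it would give $\|x^*\|^2\le(\alpha-1)\|q\|^2/c'$. The first assertion with $A=\sqrt{(\alpha-1)/c'}$ excludes this. $\square$

## 7 Final Remarks

For the Gaussian model (1.3), we have shown that the implicit Lagrangian has a dimension-free global error bound, with high probability for each fixed $q\notin K$, exactly when $\sigma<\sqrt2$. In the same range it leads to a linearly convergent first-order method. The threshold is the same on all symmetric cones, and it is twice the threshold for monotonicity. For $1<\sigma<\sqrt2$ these problems form a tractable nonmonotone class without the P-property, in which every stationary point in the level set of Theorem 5.1(ii) is regular in the sense of Kong, Tunçel and Xiu (2009).

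Two questions remain. First, we do not know for which $\sigma$ there are stationary points above that level, and hence whether the projection steps in (5.1) can be omitted. Second, the proof uses both the Gaussian law of $G$ and the fact that the mean of $M$ is the identity. It would be of interest to find the threshold for other distributions and for a general strongly monotone mean.
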